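# Quantized Compressive Sampling with Linear Feedback Is Universal for Shared-Model Training on Rotation-Invariant Problems in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Many schemes compress the gradients in distributed training, and it is unclear how much a cleverer one could still gain. Abdi and Fekri proposed a simple architecture, Quantized Compressive Sampling (QCS), made of random linear measurements, dithered quantization and linear error feedback. We prove that a general form of this architecture matches every protocol in which the workers compute at a shared model determined by $B$ broadcast bits. The problem class must be closed under rotations, and the dimension $n$ must be large compared with the numbers of workers $P$ and iterations $T$. The losses may be nonconvex, nonsmooth and heterogeneous, and the competing protocol may use arbitrary nonlinear coding and memory.

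First, on a randomly rotated problem, every such protocol has exactly the law of a linear recursion with adaptive coefficients and isotropic noise. To leading order, it must spend $\frac n2\sum_t\log_2(1+\mathrm{SNR}_t)$ bits, where $\mathrm{SNR}_t$ is the signal-to-noise ratio of step $t$.

Second, QCS runs this recursion with high probability, up to a relative perturbation $\zeta$ of the models and gradients. It uses $(1+\epsilon)B$ broadcast bits and $O_\epsilon(B\log 2P)$ uplink bits per worker, plus one scale factor per gradient and an overhead polynomial in $PT/\zeta$ and $\log(nB)$.

For smooth problems with bounded models and martingale gradient noise, the perturbation can be traded for an arbitrarily small slack in noise level and accuracy. We also determine, as $n\to\infty$, the exact minimax error for fixed points of contractions at every bit rate.

## 1 Introduction

Data-parallel training exchanges vectors as long as the model at every iteration. The effort to shorten these messages has produced a long list of compressors and feedback rules, each with its own analysis. A designer would like to know whether one architecture is enough.

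*Compressors-* Quantization (Alistarh et al. 2017) and sparsification (Stich, Cordonnier, and Jaggi 2018) are usually combined with error feedback (Seide et al. 2014; Karimireddy et al. 2019). QCS (Abdi and Fekri 2020) takes random linear measurements of the gradient, quantizes them with a dither, and feeds back a weighted residual. Its authors compared it with several competitors. Their experiments suggested that it acts like Gaussian noise at a fixed signal-to-noise ratio (SNR).

*Lower bounds-* The bounds of Huang et al. (2022), He, Huang, and Yuan (2023) and Islamov, As, and Fatkhullin (2025) concern worst-case compressors within span or zero-respecting algorithms. Those of Mayekar and Tyagi (2020) and Acharya et al. (2021) allow any quantizer, but it acts on the current gradient alone, which excludes error feedback. Lin, Kostina, and Hassibi (2022) find the exact contraction factor of single-worker quantized gradient descent on smooth strongly convex functions. Each of these results treats particular function classes.

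*Optimality of linear schemes-* The closest structural result comes from control. For a linear plant with Gaussian noise and quadratic cost, a linear Gaussian policy minimizes directed information (Tanaka, Mohajerin Esfahani, and Mitter 2018). Kipnis and Reeves (2021) approximate the error of one random spherical code by Gaussian noise. Li, Nguyen, and Woodruff (2014) reduce turnstile streaming algorithms to linear sketches. We know of no such theorem for nonlinear training dynamics.

**Our Contribution** We give one for protocols whose shared model is determined by broadcast bits, on randomly rotated problems of large dimension.

- The number of bits is bounded below by an explicit function of the Gram matrix of the trajectory (Theorem 1).
- Every protocol equals a linear feedback scheme in law (Theorem 2).
- QCS attains the bound, with leading constant one on the broadcast link, up to a small perturbation of the problem (Theorems 5 and 6). The server needs only modular sums of the workers' measurements.

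Section 5 removes the perturbation for smooth stochastic optimization and solves one minimax problem exactly.

Several tools are borrowed. Revealing a random rotation one direction at a time is standard in oracle lower bounds (Woodworth and Srebro 2016; Chewi et al. 2023). Subtractive dithering is classical (Gray and Stockham 1993). Modular summation appears in Krithivasan and Pradhan (2009) and Bonawitz et al. (2019). Our refinement step is a block version of the greedy encoder of Venkataramanan, Sarkar, and Tatikonda (2014). All proofs are in the supplement that follows the references.

### Notations

Norms are Euclidean or spectral, and $\lfloor x\rceil$ is the integer nearest to $x$. The symbols $C$ and $O(\cdot)$ stand for absolute constants, and $C_\epsilon$ depends only on $\epsilon$. Throughout, $D=(P+1)T+1$ and $n>D$. The matrix $U$ is Haar distributed on the orthogonal group and independent of all seeds. All maps are measurable, and nodes compute with real numbers.

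## 2 Problem Statement and Motivation

At iteration $t\le T$, all workers hold a model $w_t\in\mathbb R^n$, and worker $p$ obtains a vector $g_{t,p}$. The mechanism that produces these vectors is the *environment* $\mathcal E$. It is any causal map from $w_1,\dots,w_t$ to $g_{t,1},\dots,g_{t,P}$, with an internal state and a private random seed. We call its outputs gradients. They may also be, for instance, the displacements produced by local SGD started at $w_t$.

In a *$B$-bit protocol*, a server sees all gradients exactly and has unlimited memory and computing power. It broadcasts self-delimiting messages with at most $B$ bits in total. Each $w_t$ is a function of a public seed and the earlier messages, and the last model is the output. For each public seed there are therefore at most $2^B$ possible model sequences.

The *rotated environment* $\mathcal E^U$ passes $Uw_t$ to $\mathcal E$ and returns $U^{\mathsf T}g_{t,p}$. This replaces a loss $f$ by $f(U\,\cdot)$. Classes defined by convexity, Euclidean smoothness, Lipschitz constants, noise variance or gradient dissimilarity are closed under this operation. A guarantee for such a class also holds on $\mathcal E^U$.

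A *$\zeta$-perturbation* $\widetilde{\mathcal E}$ of $\mathcal E$ is an environment that contains a copy of $\mathcal E$. On input $\tilde w_t$, it passes some $w_t$ to that copy, receives $g_{t,p}$ and returns $\tilde g_{t,p}$, where

$$\|w_t-\tilde w_t\|\le\zeta\|\tilde w_t\|,\qquad \|\tilde g_{t,p}-g_{t,p}\|\le\zeta\|g_{t,p}\|.$$

The errors may depend on the past, as rounding errors do.

**Example (Error Feedback).** Let the workers apply Top-$K$, a vector quantizer or a learned codec to their gradients plus stored residuals. Let the server update the model by any rule, such as Adam. This is a $B$-bit protocol, with $B$ the total length of the workers' messages. If the server compresses its update again, $B$ may be taken to be the length of those updates instead. Such a protocol can be highly nonlinear, whereas QCS only measures linear combinations of past gradients and past errors. We ask whether the nonlinearity saves bits.

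## 3 Linear Feedback Schemes

Let $W_t$ be the span of $w_1,\dots,w_t$. Let $S_t$ be the span of all models and gradients up to iteration $t$, with $W_0=S_0=\{0\}$. Define the *cost* $I$ of a trajectory by

$$s_t=\frac{\operatorname{dist}(w_t,S_{t-1})}{\operatorname{dist}(w_t,W_{t-1})},\qquad I=\sum_{t=1}^T\log_2\frac1{s_t},\tag{1}$$

with $s_t=1$ if $w_t\in W_{t-1}$.

The part of $w_t$ orthogonal to $W_{t-1}$ splits into a signal in $S_{t-1}$ and a noise orthogonal to $S_{t-1}$. If $\mathrm{SNR}_t$ is the ratio of their energies, then $I=\frac12\sum_t\log_2(1+\mathrm{SNR}_t)$.

**Theorem 1.** *For every $B$-bit protocol and every environment $\mathcal E$, the run on $\mathcal E^U$ satisfies*

$$\mathbb E\,2^{(n-D)I}\le 2^B n^{D^2}.$$

*Hence $(n-D)I\le B+D^2\log_2 n+\log_2(1/\delta)$ with probability at least $1-\delta$.*

Apply Gram–Schmidt to $w_1,g_{1,1},\dots,g_{1,P},w_2,\dots$, skipping dependent vectors, to get an orthonormal sequence $\psi_1,\psi_2,\dots$. The *coordinates* of a vector are its coefficients in this basis. The coordinates of a trajectory carry the same information as its Gram matrix.

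A *linear feedback scheme* has a randomized controller that sees only the coordinates of past vectors. With $d=\dim S_{t-1}$, the controller chooses $x_t\in\mathbb R^{d+1}$ with $x_{t,d+1}\ge0$. The next model is

$$w_t=\sum_{i\le d}x_{t,i}\psi_i+x_{t,d+1}z_t,\tag{2}$$

where $z_t$ is a fresh uniformly random unit vector in $S_{t-1}^\perp$.

**Theorem 2.** *For every $B$-bit protocol there is a linear feedback scheme with the following property. For every $\mathcal E$, the trajectory of the scheme on $\mathcal E$ has the same law as the trajectory of the protocol on $\mathcal E^U$, multiplied by $U$.*

*Remark 1.* Abdi and Fekri observed that QCS resembles training with isotropic noise. After a random rotation, every $B$-bit protocol has this form exactly, provided that the coefficients and the noise level may adapt.

## 4 Quantized Compressive Sampling of the Feedback Signal

We now run a linear feedback scheme with a budget of $b$ bits. Fix $\epsilon\in(0,1)$ and $\zeta,\delta\in(0,\frac12)$. Put

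$$\Lambda=\log\frac{n(b+2)}{\delta},\qquad H=C_\epsilon D^6\zeta^{-4}\Lambda^2,\qquad\text{and assume}\quad n\ge C_\epsilon D^3\zeta^{-2}\Lambda.\tag{3}$$

The working accuracy is $\xi=\zeta/(C_1D)$, where $C_1$ is a large constant depending on $\epsilon$. "With high probability" (w.h.p.) means with failure probability at most $e^{-5\Lambda}$. In the construction we may assume $\epsilon\le1/10$.

### Dithered Modular Measurements

A vector is *public* if every node knows it. It is *shared* if it is a sum $v=\sum_pv_p$ in which worker $p$ knows $v_p$. Gradients and public vectors are shared. So are linear combinations of shared vectors with public coefficients.

Let $\rho$ be a public bound on $\|v\|$, let $K\ge1$ be an integer, and let $\nu\in(0,1]$. Set $Q=2K\lceil\sqrt P/\nu\rceil$ and $\varsigma=2K/Q$. The public seed supplies a row $a\sim\mathcal N(0,\mathrm{Id}_n)$ and independent dithers $u_p$, uniform on $(-\frac12,\frac12)$. Worker $p$ sends

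$$\big\lfloor\langle a,v_p\rangle/(\rho\varsigma)+u_p\big\rceil\bmod Q.$$

The server adds these integers, subtracts the dithers, multiplies by $\varsigma$, and reduces modulo $2K$ into $[-K,K)$. We write $[\,\cdot\,]_K$ for this reduction. The result is

$$y=\Big[\langle a,v\rangle/\rho+\varsigma\sum\nolimits_p\varepsilon_p\Big]_K.\tag{4}$$

By subtractive dithering, the $\varepsilon_p$ are independent and uniform on $(-\frac12,\frac12)$, whatever $a$ and the shares are. The noise in (4) is therefore sub-Gaussian with variance proxy at most $\nu^2$. The law of $(a,y)$ depends on the shares only through $v$, however large they are.

**Lemma 3.** *Let $v,v'$ be shared, with public norm bounds $\rho,\rho'$. W.h.p., all nodes can estimate $\langle v,v'\rangle$ within $\xi^2\rho\rho'$, using $O(\xi^{-4}\Lambda^2)$ bits per worker and on the broadcast link.*

### Successive Refinement

To approximate a shared vector $\ell$ by a public one, start from $\hat y=0$ and a public bound $\rho=\rho_0$. A *group* consists of $M$ measurements of the residual $\ell-\hat y$. The server broadcasts only the index of the largest one. Let $m$ be the expected maximum of $M$ independent standard normals. After a *block* of $k$ groups whose selected rows sum to $\bar a$, all nodes update

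$$\hat y\leftarrow\hat y+\frac{\rho m}{n}\bar a,\qquad \rho\leftarrow\rho\exp\Big(-(1-6\epsilon)\frac{km^2}{2n}\Big).\tag{5}$$

**Lemma 4.** *Suppose $0<\|\ell\|\le\rho_0\le(1+\epsilon)\|\ell\|$ and $\lambda\in(0,1)$. For suitable $M,K,\nu$ depending only on $\epsilon$, refinement reaches $\|\ell-\hat y\|\le\lambda\|\ell\|$ in $O_\epsilon(1+\log(1/\lambda))$ blocks, each of which succeeds w.h.p. It broadcasts at most*

$$(1+O(\epsilon))\,n\log_2(1/\lambda)+C_\epsilon\Lambda$$

*bits. Each worker sends at most $C_\epsilon\log(2P)$ times as many.*

### The Algorithm

Algorithm 1 keeps a matrix $E=[e_1,\dots,e_d]$ of nearly orthonormal shared vectors, called the *frame*. Each column is a normalized gradient residual or a normalized compression error. The frame thus plays the role of the error-feedback memory. Every node runs the controller from the public seed, so the coefficients need not be transmitted.

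---

**Algorithm 1** QCS with linear feedback

Start with an empty frame. For $t=1,\dots,T$:

1. Get $x_t$ from the controller. Pad earlier coordinate vectors with zeros and write $x_t=\sum_{j<t}\alpha_jx_j+h\,(c,s)$, where $h\ge0$. If $h>0$, then $(c,s)$ is a unit vector orthogonal to the earlier $x_j$, and its last entry is $s=s_t$.
2. Stop if the cost would exceed $b/n$.
3. If $h>0$, let $\ell=Ec$ and $u=\text{PUBLISH}(\ell,\|c\|,s)$, and append $(u-\ell)/s$ to the frame.
4. Set $w_t=\sum_{j<t}\alpha_jw_j+hu$.
5. For $p=1,\dots,P$, give $\text{ABSORB}(g_{t,p})$ to the controller as the coordinates of that gradient.

**function** PUBLISH$(\ell,\bar c,s)$

1. Draw a public uniform unit vector $z\in\mathbb R^n$. If $\bar c<\xi$, return $z$.
2. Refine $\ell$ with $\rho_0=(1+\epsilon/3)\bar c$ and $\lambda^{-2}=1+(1+\epsilon)^2\bar c^2/s^2$. Let $\bar y=\hat y/\|\hat y\|$.
3. Estimate $\langle\ell-\hat y,\bar y\rangle$ and $\|\ell-\hat y\|^2$, using the bound $2\bar cs$ for $\ell-\hat y$. From these, compute an estimate $\hat\alpha$ of $\alpha=\|\ell\|^2/\langle\ell,\bar y\rangle$.
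4. Compute an estimate $N$ of $\|\hat\alpha\bar y-\ell\|^2$, using the bound $2s$.
5. Return $\hat\alpha\bar y+\sqrt{\max(s^2-N,0)}\;z$.

**function** ABSORB$(g)$

1. If $g=0$, announce this and return $0$. Otherwise announce the scale $G=2^{\lceil\log_2\|g\|\rceil}$, and set $v=g/G$ and $c=0$.
2. Do twice: compute an entrywise estimate $c'$ of $E^{\mathsf T}v$, then set $v\leftarrow v-Ec'$ and $c\leftarrow c+c'$.
3. Compute an estimate $N$ of $\|v\|^2$. Steps 2 and 3 use the norm bound $2$.
4. If $N>(\zeta/16)^2$, estimate $\|v\|^2$ again with the bound $2\sqrt N$, and call the result $r^2$. Append $v/r$ to the frame and $r$ to $c$.
5. Return $Gc$.

If an operation is undefined, PUBLISH returns $z$ and ABSORB appends nothing.

---

The bit counts below exclude the one scale exponent announced for each gradient.

**Theorem 5.** *Assume (3). Consider a linear feedback scheme whose cost exceeds $b/n$ with probability at most $\delta$ on every environment. Algorithm 1, run with a small constant multiple of $\epsilon$, has the following properties.*

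**P1.** *It broadcasts at most $(1+\epsilon)b+H$ bits. Each worker sends at most $C_\epsilon b\log(2P)+H$ bits.*

**P2.** *For every $\mathcal E$ there is a $\zeta$-perturbation $\widetilde{\mathcal E}$ such that the run $(w_t)$ of Algorithm 1 on $\mathcal E$ can be coupled with the run $(\tilde w_t)$ of the scheme on $\widetilde{\mathcal E}$. With probability at least $1-2\delta$, $\|w_t-\tilde w_t\|\le\zeta\|\tilde w_t\|$ for all $t$.*

Together with Section 3, this gives the main result.

**Theorem 6 (Universality).** *Let $\mathcal A$ be a $B$-bit protocol, and assume (3) with $b=B$. There is an instance of Algorithm 1, independent of the environment, that broadcasts at most $(1+\epsilon)B+H$ bits and uses at most $C_\epsilon B\log(2P)+H$ uplink bits per worker.*

*For every $\mathcal E$ there is a $\zeta$-perturbation $\widetilde{\mathcal E}$ such that the run $(w_t)$ of this instance on $\mathcal E$ can be coupled with the run $(w_t^{\mathcal A})$ of $\mathcal A$ on $\widetilde{\mathcal E}^U$. With probability at least $1-2\delta$,*

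$$\|w_t-Uw_t^{\mathcal A}\|\le\zeta\|w_t^{\mathcal A}\|\qquad\text{for all }t\le T.$$

*Remark 2.* Fix $P,T,\epsilon,\zeta,\delta$ and let $B=\Theta(n)$. Then $H=O(\log^2n)$ is negligible. Up to the perturbation, the least number of broadcast bits per coordinate on a rotation-invariant class is therefore the least cost (1) of a linear feedback scheme.

*Remark 3.* The protocol $\mathcal A$ has a free uplink, but each of its workers must receive $B$ bits. QCS matches this traffic within a factor $O(\log 2P)$ in both directions, for arbitrarily heterogeneous data. Its uplink messages can be added by an all-reduce. If $P=1$, the worker can emulate the server and send only $(1+\epsilon)B+H$ bits.

## 5 Convergence Analysis

In smooth stochastic optimization, the perturbation can be hidden in the gradient noise.

**Assumption 1.** *$\mathcal F$ is a set of tuples $(f_1,\dots,f_P)$ of $L$-smooth functions on $\mathbb R^n$ with $\|\nabla f_p(0)\|\le G_0$. It is closed under simultaneous rotation of the tuple, and the average $f$ of each tuple is bounded below.*

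**Assumption 2.** *Gradients are generated in the order of $(t,p)$. Given the past of the environment, including its input $w_t$, the vector $g_{t,p}$ has mean $\nabla f_p(w_t)$ and variance at most $\sigma^2$. We call such an environment a $\sigma$-oracle.*

Let $\operatorname{err}(w)$ be either $\|\nabla f(w)\|$ or $f(w)-\inf f$.

**Corollary 7.** *Let $\sigma,\tau>0$. Suppose a $B$-bit protocol always keeps $\|w_t\|\le R_0$. Suppose also that it achieves $\operatorname{err}(w_T)\le\tau$ with probability at least $1-\delta$, for every tuple in $\mathcal F$ and every $\sigma$-oracle. Put*

$$G_1=G_0+2LR_0+\sigma,\qquad \zeta=\frac\epsilon4\min\Big\{\frac{\sigma\sqrt{\delta/D}}{G_1},\ \frac{\tau}{R_0(L+G_1)}\Big\}.$$

*If (3) holds with $b=B$, the QCS scheme of Theorem 6 achieves $\operatorname{err}(w_T)\le(1+\epsilon)\tau$ with probability at least $1-4\delta$. This holds for every tuple in $\mathcal F$ and every $(1-\epsilon)\sigma$-oracle.*

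The number of iterations is unchanged. The corollary applies to every class $\mathcal F$, including those whose optimal rate is unknown.

The normal form also yields exact answers. Let one worker evaluate a $q$-Lipschitz map $F:\mathbb R^n\to\mathbb R^n$, where $0<q<1$ and the fixed point satisfies $\|w^*\|\le1$. Consider $nRT$-bit protocols that make $T$ evaluations and output $w_{T+1}$.

**Theorem 8.** *For fixed $q$, $T$ and $R>0$,*

$$\lim_{n\to\infty}\ \inf_{\text{protocols}}\ \sup_F\ \mathbb E\|w_{T+1}-w^*\|^2=\big(q^2+(1-q^2)4^{-R}\big)^T.$$

*Remark 4.* The optimal scheme sends $F(w_t)-w_t$ with relative noise variance $\gamma=1/(4^R-1)$ and shrinks it by $1/(\gamma+1)$. This is the MMSE rule of Abdi and Fekri at the best possible $\gamma$. Neither momentum nor stored residuals improve it on this class. Every finite rate slows convergence. In contrast, gradient descent is lossless above a finite rate in the model of Lin, Kostina, and Hassibi (2022), where the worker may evaluate gradients away from the server's model.

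## 6 Discussions

For shared-model training on rotation-invariant classes in high dimension, the design problem reduces to choosing linear coefficients and an SNR schedule. The result has four limits.

- It does not cover gains from a preferred basis, such as sparsity or matrix structure, because the competing protocol runs on a rotated problem.
- It counts the bits that determine the shared model. If only uplinks are charged, $B$ is their sum, and our per-worker bound loses a further factor $P$.
- Fixed rotation-equivariant local solvers belong to the environment. Arbitrary adaptive computations at private models are not covered.
- Algorithm 1 is more general than the original QCS. It uses dense Gaussian rows, stores up to $D$ vectors and has a large polynomial overhead. We do not claim that it is practical, or that one forgetting factor always suffices.

## Supplementary Document

### §1 Proof of Theorem 1

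Fix the public seed, the environment's seed, and one of the at most $2^B$ possible model sequences $(w'_t)$. Play this fixed sequence on $\mathcal E^U$, and write $w_t=Uw'_t$. The cost is invariant under rotation, so we compute it on the environment's side.

Condition on $w_1,\dots,w_{t-1}$, which determines $S_{t-1}$. If $w'_t$ is outside the span of its predecessors, the direction of $w_t$ orthogonal to $W_{t-1}$ is uniform on the sphere of $W_{t-1}^\perp$. Hence $s_t^2\sim\mathrm{Beta}(N/2,d/2)$, where $N=n-\dim S_{t-1}$ and $d=\dim S_{t-1}-\dim W_{t-1}$. If $d=0$ or there is no new direction, then $s_t=1$.

Put $a=n-D$. Since $\dim S_{t-1}\le(P+1)(T-1)$, we have $N-a\ge3$. The conditional moment is

$$\mathbb E\,s_t^{-a}=\frac{\Gamma(\frac{N-a}2)}{\Gamma(\frac{N-a+d}2)}\cdot\frac{\Gamma(\frac{N+d}2)}{\Gamma(\frac N2)}\le n^{d/2}\le n^D.$$

We used that $\Gamma$ increases on $[\frac32,\infty)$ and that $\Gamma(x+y)/\Gamma(x)\le(x+y)^y$. Multiplying over $t$ gives $\mathbb E\,2^{aI}\le n^{D^2}$ for the fixed sequence.

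For each $U$, the actual run coincides with the run of the sequence that it realizes. Its value of $2^{aI}$ is thus at most the sum of these values over all possible sequences. Take expectations and apply Markov's inequality. ∎

### §2 Proof of Theorem 2

Reveal the vectors one at a time. Let $\psi'_i$ be the Gram–Schmidt basis seen by the protocol, and let $\psi_i=U\psi'_i$ be the one seen by $\mathcal E$. Coordinates are the same on both sides.

Given all seeds and both histories, $U$ is uniform among the orthogonal maps with $U\psi'_i=\psi_i$ for $i\le d$. This follows by induction. Each new vector is determined by the seeds and history of the side that produces it. Revealing its counterpart conditions $U$ on at most one more pair of directions.

Two consequences follow.

- If a model introduces $\psi'_{d+1}$, then $\psi_{d+1}$ is conditionally uniform on the sphere of $\{\psi_1,\dots,\psi_d\}^\perp$.
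- If a gradient introduces $\psi_{d+1}$, then $\psi'_{d+1}$ is conditionally uniform on the sphere of $\{\psi'_1,\dots,\psi'_d\}^\perp$.

The controller keeps the primed basis and runs the protocol internally. When told the coordinates $c$ of a gradient, it draws a new primed direction uniformly if one is needed. It hands $\sum_ic_i\psi'_i$ to the protocol. It outputs the coordinates of the protocol's next model as $x_t$.

Together with (2), this reproduces every conditional law above. The controller does not depend on $\mathcal E$. ∎

### §3 Proofs of Lemmas 3 and 4

*Lemma 3.* Take $\nu=1$, $K=\lceil C\sqrt\Lambda\rceil$ and $k=\lceil C\xi^{-4}\Lambda\rceil$ rows. Use each row to measure both vectors, with independent dithers, and broadcast the modular sums. Each sum has $O(\Lambda)$ bits.

Before reduction, the values in (4) are sub-Gaussian with parameter $O(1)$. Since $k\le n^3$ by (3), w.h.p. none is changed by the reduction. The $k$ products of unreduced values are independent and sub-exponential, with mean $\langle v,v'\rangle/(\rho\rho')$. Bernstein's inequality bounds the error of their average by $\xi^2$ w.h.p. ∎

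*Lemma 4.* Choose a power of two $M$ with $m^2\ge2(1-\epsilon)\log M$.

Suppose the residual $r$ has $x=\|r\|/\rho\le1$. In one group, let $X_j=\langle a_j,r\rangle/\rho$ and $\Delta=\max_j|y_j-X_j|$. We have $|[t]_K-t|\le2|t|\mathbf 1\{|t|\ge K\}$. So a small $\nu$ and a large $K$, depending only on $\epsilon$, give $\mathbb E\Delta\le\epsilon m/4$. The selected index satisfies $X_{j^*}\ge\max_jX_j-2\Delta$, and hence

$$\mathbb EX_{j^*}\ge m(x-\epsilon/2).$$

The selected row's component along $r$ is bounded by the largest of $M$ standard normals in absolute value. Its component orthogonal to $r$ is an independent standard Gaussian. (If $r=0$, use any fixed direction.)

Take $C_\epsilon\Lambda\le k\le c_\epsilon n$, with $c_\epsilon$ small enough that $\eta=km^2/n\le\frac14$. Sub-Gaussian and chi-square concentration give, w.h.p.,

$$\langle\bar a,r\rangle\ge\rho km(x-\epsilon),\qquad\|\bar a\|^2\le(1+\epsilon)kn+O_M(k^2)\le(1+2\epsilon)kn.$$

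The last step again uses that $c_\epsilon$ is small. The new residual $r'$ therefore obeys

$$\|r'\|^2/\rho^2\le x^2-2\eta(x-\epsilon)+(1+2\epsilon)\eta.\tag{6}$$

Let $\chi=\|\ell\|/\rho_0\in[1-\epsilon,1]$. We show that the property $x\le\chi$ is preserved. The right side of (6) is convex in $x$. At $x=\chi$ it is at most $\chi^2-(1-6\epsilon)\eta$. At $x=0$ it is $(1+4\epsilon)\eta\le0.35$. Both values are at most $\chi^2(1-(1-6\epsilon)\eta)$. The update of $\rho$ in (5) thus preserves $\|r\|\le\chi\rho$.

We reach $\rho\le\lambda\rho_0$, and so $\|r\|\le\lambda\|\ell\|$, after

$$\frac{2n\log(1/\lambda)}{(1-6\epsilon)m^2}+O_\epsilon(\Lambda)$$

groups. These can be divided into $O_\epsilon(1+\log(1/\lambda))$ blocks of admissible size. Each group costs $\log_2M$ broadcast bits and $M\lceil\log_2Q\rceil\le C_\epsilon\log(2P)$ bits per worker. ∎

### §4 Proofs of Theorems 5 and 6

Let $\Psi=[\psi_1,\dots,\psi_d]$ be the Gram–Schmidt orthonormalization of the frame, and let $\Pi=\Psi\Psi^{\mathsf T}$. We maintain the invariant

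$$\|e_i-\psi_i\|\le C_0\xi\quad\text{for all }i,\tag{7}$$

where $C_0$ is a large absolute constant. Choose $C_1$ after $C_0$, so that

$$\|E-\Psi\|\le\kappa:=C_0\sqrt D\,\xi\le\min(\zeta/8,\ \epsilon/10).$$

The constants in $O(\cdot)$ below do not depend on $C_0$ or $C_1$.

**Absorbing a gradient.** A pass in step 2 leaves $v-\Pi v$ unchanged. It replaces $\Pi v$ by $(\Pi-EE^{\mathsf T})\Pi v$ plus an error of norm $O(\sqrt D\xi^2)$. Since $\|\Pi-EE^{\mathsf T}\|\le3\kappa$, the bound $\|v\|\le2$ remains valid. After two passes,

$$\|\Pi v\|\le9\kappa^2+O(\sqrt D\xi^2)=O(C_0^2D\xi^2).$$

If nothing is appended, then $\|v\|\le\zeta/8$. Otherwise $\|v\|\ge\zeta/32$, and $2\sqrt N$ is a valid bound within a factor $3$ of $\|v\|$. Thus $r=(1+O(\xi^2))\|v\|$. The new column differs from its orthonormalization by at most

$$2\|\Pi v\|/\|v\|+O(\xi^2)=O(C_0^2\xi/C_1)\le C_0\xi.$$

So (7) is preserved.

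With the updated $\Psi$ and $c$, define $\tilde g=G\Psi c$. We have $\|c\|\le2$ and $G\le2\|g\|$, so

$$\|\tilde g-g\|\le G(2\kappa+\zeta/8)\le\zeta\|g\|.\tag{8}$$

**Publishing a direction.** Let $e=(u-\ell)/s$. We first show that, w.h.p., $\|e\|=1+O(\xi)$ and the component of $e$ along $\ell$ is $O(\xi)$. By (3), the projection of $z$ on any given direction is at most $\xi$ w.h.p. If $\bar c<\xi$, then $e=z+O(\xi)$ and the claim follows.

Suppose $\bar c\ge\xi$. Since $|\|\ell\|/\bar c-1|\le\kappa$, Lemma 4 applies. Also $\lambda\le s$, so $\|\ell-\hat y\|\le2\bar cs$. The angle $\varphi$ between $\hat y$ and $\ell$ is acute and has $\sin\varphi\le\lambda$. Therefore

$$\cos\varphi\ge\bar c,\qquad\|\ell\|\tan\varphi\le\frac{(1+\kappa)s}{1+\epsilon}\le s.$$

It follows that $\alpha=\|\ell\|/\cos\varphi\le2$, and that $\alpha\bar y-\ell$ is orthogonal to $\ell$ with norm at most $s$.

To compute $\hat\alpha$, use

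$$\langle\ell,\bar y\rangle=\|\hat y\|+\langle\ell-\hat y,\bar y\rangle,\qquad
\|\ell\|^2=\|\hat y\|^2+2\|\hat y\|\langle\ell-\hat y,\bar y\rangle+\|\ell-\hat y\|^2.$$

The first quantity is at least $\bar c^2/2$ and is estimated within $O(\xi^2\bar cs)$. Since $\|\hat y\|\le4\bar c$, the second is estimated within $O(\xi^2\bar c^2s)$. Because $\bar c\ge\xi$, both relative errors are $O(\xi s)$. Hence $|\hat\alpha-\alpha|=O(\xi s)$.

So $v=\hat\alpha\bar y-\ell$ has norm at most $(1+O(\xi))s$, and its component along $\ell$ is $O(\xi s)$. Moreover $N=\|v\|^2+O(\xi^2s^2)$. Adding the multiple of $z$ gives $\|u-\ell\|^2=(1+O(\xi))s^2$. It changes the component along $\ell$ by at most $\xi s$. This proves the claim.

By (4), the law of $u$ depends only on $(\ell,\bar c,s)$. This law is invariant under orthogonal maps that fix $\ell$, since the Gaussian rows and $z$ are isotropic. This has two consequences.

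First, the part of $e$ orthogonal to $\ell$ has a uniform direction in $\ell^\perp$. Together with the claim and (3), this gives, w.h.p.,

$$\|\Pi e\|=O\big(\xi+\sqrt{D\Lambda/n}\big)=O(\xi).$$

Thus (7) is preserved if $C_0$ is large enough.

Second, $\ell$ lies in the span of the frame. So the direction of $e-\Pi e$ is uniform on the sphere orthogonal to the frame. It is independent of the past and of the pair

$$\big(\Pi e,\ \|e-\Pi e\|\big).\tag{9}$$

This holds without conditioning on any success event. Whether $e$ satisfies (7) depends only on (9).

By induction on $t$, the public model equals $w_t=Ex_t$, with coordinate vectors padded or trimmed by zeros as needed. With $\tilde w_t=\Psi x_t$, we get

$$\|w_t-\tilde w_t\|\le\kappa\|\tilde w_t\|.\tag{10}$$

**The coupling.** Define $\widetilde{\mathcal E}$ as follows. It stores a copy of $\mathcal E$ and a frame whose orthonormalization is the Gram–Schmidt basis of its own inputs and outputs. On input $\tilde w_t$, it does the following.

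1. It computes the coordinates $x_t$ and the pair $(c,s)$.
2. If there is a new direction $\psi$, it samples (9) from the law of PUBLISH on $Ec$. It appends $\Pi e+\|e-\Pi e\|\psi$ to the frame.
3. It passes $Ex_t$ to $\mathcal E$.
4. It simulates ABSORB on each gradient and returns $\tilde g$. By (4), this simulation needs no shares.

As soon as (7) or (8) would fail, or the cost exceeds $b/n$, it passes all vectors through unchanged from then on. By (8) and (10), $\widetilde{\mathcal E}$ is a $\zeta$-perturbation on every input sequence.

Now run the linear feedback scheme on $\widetilde{\mathcal E}$. By (2), each new direction $\psi$ is uniform and independent of the past, exactly as in Algorithm 1. The coordinates of each $\tilde g$ are the values that Algorithm 1 gives to the controller. The two processes can therefore be coupled to have the same frames, coordinates and inputs to $\mathcal E$ until the first failure or stop.

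There are $O(D^2)+O_\epsilon(T+b/n)$ high-probability events, so a failure has probability at most $\delta$. A stop has probability at most $\delta$, by the hypothesis applied to $\widetilde{\mathcal E}$. Inequality (10) now gives P2.

**Counting bits.** We have $s^{-2}=1+\bar c^2/s^2$. Bernoulli's inequality gives $\log(1/\lambda)\le(1+\epsilon)^2\log(1/s)$.

The stopping rule enforces $\sum_t\log_2(1/s_t)\le b/n$. All refinements together therefore broadcast at most $(1+O(\epsilon))b+C_\epsilon T\Lambda$ bits. The uplink is larger by at most a factor $C_\epsilon\log(2P)$.

The $O(D^2)$ inner-product estimates cost $O(D^2\xi^{-4}\Lambda^2)$ bits, which $H$ absorbs. Rescaling $\epsilon$ proves P1 and Theorem 5. ∎

**Theorem 6.** Take the scheme that Theorem 2 associates with $\mathcal A$. By Theorem 1, it meets the hypothesis of Theorem 5 with

$$b=\frac{n}{n-D}\big(B+D^2\log_2n+\log_2(1/\delta)\big).$$

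This changes $\Lambda$ by at most a constant factor, and $b\le(1+\epsilon)B+O(D^2\Lambda)$. Apply Theorem 5, apply Theorem 2 to $\widetilde{\mathcal E}$, and rescale $\epsilon$. ∎

### §5 Proof of Corollary 7

Let $\mathcal E$ be a $(1-\epsilon)\sigma$-oracle, and let $\widetilde{\mathcal E}$ be the perturbation from §4. It processes gradients in order and uses randomness independent of $\mathcal E$. For $\|\tilde w_t\|\le R_0$, write

$$\tilde g-\nabla f_p(\tilde w_t)=\big(g-\nabla f_p(w_t)\big)+\big(\tilde g-g\big)+\big(\nabla f_p(w_t)-\nabla f_p(\tilde w_t)\big).$$

Given the past, the first term is centered. The other two together have $L^2$ norm at most $2\zeta G_1$. So the conditional bias $\beta$ satisfies $\|\beta\|\le2\zeta G_1$.

Modify $\widetilde{\mathcal E}$ as follows. At each gradient, with probability $\pi=\delta/D$, return

$$\nabla f_p(\tilde w_t)-(1-\pi)\beta/\pi$$

instead of $\tilde g$. After this happens, or from the first input of norm above $R_0$, return exact gradients. The modified environment is unbiased. Its variance is at most

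$$\big((1-\epsilon)\sigma+2\zeta G_1\big)^2+4\zeta^2G_1^2/\pi\le\sigma^2.$$

Each of its rotations is thus a $\sigma$-oracle for a tuple in $\mathcal F$, and the protocol fails on it with probability at most $\delta$. The modification affects the run with probability at most $\delta$. The coupling of Theorem 6 fails with probability at most $2\delta$.

Finally, $\operatorname{err}$ is $(L+G_1)$-Lipschitz on the ball of radius $2R_0$. Moving the output by $\zeta R_0$ changes it by at most $\epsilon\tau$. ∎

### §6 Proof of Theorem 8

**Upper bound.** Fix $R'<R$ and let $\theta=1-4^{-R'}$. Start from $w_1=0$. With $d_t=F(w_t)-w_t$, use the linear feedback scheme

$$w_{t+1}=w_t+\theta d_t+\sqrt{\theta(1-\theta)}\,\|d_t\|\,z_{t+1}.$$

On every environment $s_{t+1}^2\ge1-\theta$, so the cost is at most $R'T$. The iterates are bounded in terms of $T$, and the noise has conditional mean zero. Hence

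$$\mathbb E\|w_{t+1}-w^*\|^2=(1-\theta)\,\mathbb E\|w_t-w^*\|^2+\theta\,\mathbb E\|F(w_t)-w^*\|^2\le(1-\theta+\theta q^2)\,\mathbb E\|w_t-w^*\|^2.$$

A $\zeta$-perturbation changes the final bound by $O_T(\zeta)$. So does replacing values of $F$ with norm below $\zeta$ by zero. After this replacement, the scale exponents lie in a range independent of $n$ whenever the coupling succeeds. Stop if they leave that range.

Apply Theorem 5 with $b=nR'T$ and $(1+\epsilon)R'<R$, and project the output onto the unit ball. Let $n\to\infty$, then $\zeta,\delta\to0$, then $R'\to R$.

**Lower bound.** Let $F(w)=v+qOw$, where $O$ is a Haar orthogonal matrix and $v$ is fixed with $\|v\|^2=(1-\epsilon)(1-q^2)$. Give the protocol both $v$ and $Ow_t$, which can only help it. Rotate this environment by $U$.

By Theorems 1 and 2, it suffices to study a linear feedback scheme with $I\le RT+o(1)$. Here $o(1)$ denotes convergence to zero in probability, uniformly over protocols.

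Let $u_j$ be the orthonormalized models. Omit the indices $j$ with $w_j\in W_{j-1}$. We use two facts.

- Given the trajectory up to $w_j$, the vector $Ou_j$ is uniform on the sphere of $(OW_{j-1})^\perp$. It has inner product $o(1)$ with any bounded vector determined by that trajectory.
- Given $O$ and the past, $z_j$ is uniform on the sphere of $S_{j-1}^\perp$. It has inner product $o(1)$ with any bounded vector determined by them.

For $t\ge1$, the vectors $v/\|v\|$, $z_j$ and $Ou_j$ with $j\le t$ span $S_t$. By the two facts, they are asymptotically orthonormal.

The first fact, applied to the successive queries $v,Ov,O^2v,\dots$, shows that $\langle O^kv,v\rangle=o(1)$ for each $k\ge1$. Since $w^*=\sum_{k\ge0}q^kO^kv$, we get

$$\|w^*\|^2=1-\epsilon+o(1),\qquad\langle Ow^*,v\rangle=o(1).$$

In particular, $F$ belongs to the class with probability tending to one.

Let $w^\circ$ be the projection of $w^*$ onto $W_t$, and let $h_t=\|w^*-w^\circ\|$. Then $F(w^\circ)\in S_t$ and

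$$w^*-F(w^\circ)=qO(w^*-w^\circ).$$

The right side is exactly orthogonal to each $Ou_j$. Both $Ow^*$ and $Ow^\circ$ have inner product $o(1)$ with $v$ and with each $z_j$. Its projection onto $S_t$ is therefore $o(1)$, and

$$\operatorname{dist}(w^*,S_t)=qh_t+o(1).$$

The direction $u_{t+1}$ equals $\sqrt{1-s_{t+1}^2}\,y+s_{t+1}z_{t+1}$ for a unit vector $y\in S_t\cap W_t^\perp$. Thus

$$\langle w^*,u_{t+1}\rangle^2\le(1-s_{t+1}^2)(1-q^2)h_t^2+o(1).$$

It follows that

$$h_{t+1}^2\ge\big(q^2+(1-q^2)s_{t+1}^2\big)h_t^2-o(1).$$

This also holds when there is no new direction. The first model is independent of $w^*$ and isotropic, so $h_1^2=1-\epsilon+o(1)$.

The function $x\mapsto\log\big(q^2+(1-q^2)4^{-x}\big)$ is convex and decreasing. Jensen's inequality and $I\le RT+o(1)$ give

$$\|w_{T+1}-w^*\|^2\ge h_{T+1}^2\ge(1-\epsilon)\big(q^2+(1-q^2)4^{-R}\big)^T-o(1).$$

Take expectations on the event $\|w^*\|\le1$. Then let $n\to\infty$ and $\epsilon\to0$. ∎
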